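# How Far Do M-matrices Reach? Log-Determinant Characterizations of Arid Graphs Need Size $2^{\Theta(d)}$, and Superpolynomial Size over Every Cone

Claude

*Autonomous unpublished manuscript*

## Abstract

DAGMA characterizes directed acyclic graphs (DAGs) on $d$ nodes by the log-determinant of one $d\times d$ M-matrix. Its authors suggest carrying this function over to models with hidden confounders. There, the graphs whose linear Gaussian parameters are globally identifiable are the *arid* graphs. We study how large the matrix must be when its entries are affine in the squared edge weights. Size $O(d^2)$ suffices for ancestral graphs and for bow-free graphs. For arid graphs, which lie between these two classes, we prove three unconditional results. (1) With nonnegative coefficient matrices, the optimal size is $2^{\Theta(d)}$. (2) With signed coefficient matrices that preserve a common proper cone, such as the positive semidefinite cone, the size is at least $2^{\Omega(\sqrt d/\log^{3/2}d)}$. (3) Every subtraction-free constraint, even one that nests log-determinants, inverses and exponentials, has size $2^{\Omega(d)}$ or vanishes to order $2^{\Omega(d)}$ on some forbidden graph.

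## 1 Introduction

Continuous methods for structure learning replace a graphical constraint by a smooth equation [21]. For a weighted adjacency matrix $W\in\mathbb R^{d\times d}$, Bello, Aragam and Ravikumar [1] proposed
$$h^s_{\rm ldet}(W)=-\log\det(sI-W\circ W)+d\log s,$$
defined where $sI-W\circ W$ is an M-matrix. Its zeros and its stationary points are exactly the DAGs, and evaluating it takes one matrix factorization.

The final section of [1] proposes using this function in the method of Bhattacharya et al. [3], which allows unmeasured confounding. That method handles three classes of mixed graphs:
$$\text{ancestral}\ \subset\ \text{arid}\ \subset\ \text{bow-free}.$$
The outer classes have short closed-form constraints. The middle class consists of the acyclic mixed graphs whose linear Gaussian models are globally identifiable [5, 18]. Its constraint, called GREENERY, nests about $d$ matrix exponentials. We ask whether one log-determinant of a moderately larger matrix could replace this recursion, and we show that it cannot.

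**Contributions.**

1. For nonnegative coefficient matrices, the smallest log-determinant characterization of arid graphs has size $2^{\Theta(d)}$ (Theorem 1). The two neighboring classes need only $O(d^2)$.
2. We prove a lower bound that allows cancellation. M-matrix theory extends from the orthant to any proper cone, and the matrices may then have entries of either sign. For every cone, the size is at least $2^{\Omega(\sqrt d/\log^{3/2}d)}$. If the order of vanishing is polynomial in $d$, it is at least $2^{\Omega(d/\log^4d)}$ (Theorem 2).
3. For subtraction-free programs, including GREENERY and its variants with M-matrix operations, the size or the order of vanishing is $2^{\Omega(d)}$ (Theorem 3).

### 1.1 Related work

Wei et al. [19] and Nazaret et al. [9] studied degeneracy and numerical instability of acyclicity constraints. Wu et al. [20] showed that a smooth nonnegative exact constraint vanishes to order at least $2q$ when $q$ edges are needed to complete a cycle. Such support arguments give orders linear in $d$. We know of no published lower bound on the size of aridity constraints.

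The closest techniques come from monotone complexity. A characterization with nonnegative coefficients is essentially a monotone nondeterministic branching program [7]. Raz and McKenzie [12] proved monotone depth lower bounds for functions with small monotone circuits, and de Rezende et al. [4] obtained nearly linear ones. A branching program of size $N$ can be simulated in depth $O(\log^2N)$ [16]. Even a depth bound of $\Omega(d)$ would therefore give only $N\ge2^{\Omega(\sqrt d)}$.

Theorem 1 avoids this loss with a new top-down argument in the style of Karchmer and Wigderson [8]. One step is modeled on Razborov's corruption lemma [14], and another resembles the density increments of [12]. Theorem 2 uses the rank method of Razborov [13] and Gál [6], with a hard matrix adapted from [4, 11, 17]. Its new step is a version of Savitch's recursion for signed matrix products.

**Remark 1.** Aridity can be tested in polynomial time, and GREENERY has polynomial size. Our bounds concern the forms of constraint defined in Section 3.

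## 2 Notation and background

**Notation.** We write $[d]=\{1,\dots,d\}$, $\rho$ for the spectral radius, and $\circ$ for the entrywise product. A *proper cone* is a closed, convex, pointed cone with nonempty interior. All lower bounds are for sufficiently large $d$.

Let $E$ be the set of all directed edges $i\to j$ and bidirected edges $i\leftrightarrow j$ between distinct nodes of $[d]$. A *mixed graph* is a subset $G\subseteq E$, with indicator vector $\mathbf 1_G$. The support of $\theta\in\mathbb R^E$ is denoted by $G(\theta)$.

A *c-tree* with root $r$ is a set $U\ni r$ of at least two nodes that is connected by the bidirected edges inside $U$, and in which every node has a directed path to $r$ inside $U$. A mixed graph without directed cycles is

- *arid* if it has no c-tree;
- *ancestral* if no bidirected edge joins the two ends of a directed path;
- *bow-free* if no bidirected edge joins the two ends of a directed edge.

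A function $h$ is *exact* for a class $\mathcal G$ if, for all $\theta$ in some neighborhood of the origin, $h(\theta)=0$ if and only if $G(\theta)\in\mathcal G$. It has *order* $\Delta$ at $G\notin\mathcal G$ if $|h(\varepsilon\mathbf 1_G)|=\Theta(\varepsilon^\Delta)$ as $\varepsilon\downarrow0$. For example, $h^s_{\rm ldet}$ has order at most $2d$ at every cyclic graph.

## 3 The size of log-determinant characterizations

**Definition 1.** Let $K\subset\mathbb R^N$ be a proper cone. Let $A_0$ and $A_e$, $e\in E$, be real $N\times N$ matrices that map $K$ into itself, and let $s>\rho(A_0)$. Put $A(\theta)=A_0+\sum_e\theta_e^2A_e$ and
$$h(\theta)=-\log\det(sI-A(\theta))+\log\det(sI-A_0)\qquad\text{for }\rho(A(\theta))<s.$$
If $h$ is exact for $\mathcal G$, we call it a *log-determinant characterization of $\mathcal G$ of size $N$ over $K$*. It is *standard* if $K$ is the nonnegative orthant.

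In the standard case $sI-A(\theta)$ is an M-matrix, and $h^s_{\rm ldet}$ is an example with $N=d$. Over any cone, exactness is a statement about nilpotency.

**Lemma 1.** *Let $h$ be as in Definition 1, and put $B_e=(sI-A_0)^{-1}A_e$. Then each $B_e$ preserves $K$, and the following hold.*

*(i) If $H\in\mathcal G$, every product of $N$ matrices from $\{B_e:e\in H\}$ is zero.*

*(ii) If $G\notin\mathcal G$, then $h$ has order $2\ell$ at $G$ for some $\ell\le N$, and some product of $\ell$ matrices from $\{B_e:e\in G\}$ has nonzero trace.*

We first record what can be achieved.

**Proposition 1.** *Ancestral graphs and bow-free graphs have standard characterizations of size at most $2d^2$. Arid graphs have one of size at most $d^42^d+d$. In each case, the domain contains every $\theta$ whose support is in the class. On the domain, $h\ge0$, and these $\theta$ are exactly the zeros and exactly the stationary points of $h$.*

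The exponential size for arid graphs is necessary.

**Theorem 1 (Tight size bound).** *The minimum size of a standard log-determinant characterization of arid graphs on $d$ nodes is $2^{\Theta(d)}$.*

### 3.1 Signed matrices and arbitrary cones

Perron–Frobenius theory holds over every proper cone [2], so one might hope that a richer cone helps. For instance, $K$ could be the positive semidefinite cone, with $A_e(X)=C_eXC_e^\top$ for arbitrary real matrices $C_e$. Walks in the matrix can then cancel, and its zero pattern no longer determines whether $h$ vanishes.

**Theorem 2 (Every cone).** *Let $h$ be a log-determinant characterization of arid graphs of size $N$ over any proper cone. Let $\Delta$ be its largest order at a non-arid graph. Then*
$$\log N\cdot\log\Delta=\Omega(d/\log^3d),$$
*with an absolute implied constant. Hence $N\ge2^{\Omega(\sqrt d/\log^{3/2}d)}$. If $\Delta\le d^{O(1)}$, then $N\ge2^{\Omega(d/\log^4d)}$.*

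### 3.2 Nested constraints

Another option is to compose many small matrix operations.

**Definition 2.** A *positive program* starts from the quantities $\theta_e^2$ and nonnegative constants. Each step forms one of the following:

- the sum or product of two earlier quantities;
- $\varphi(u)$ for an earlier quantity $u$, where $\varphi$ is $C^1$ near $u(0)$, $\varphi(u(0))\ge0$ and $\varphi'(u(0))>0$;
- the entries of $\sum_{t\ge0}c_tU^t$, where $U$ is a square matrix of earlier quantities, $c_0\ge0$, $c_t>0$ for $t\ge1$, and $\rho(U(0))$ is below the radius of convergence.

Its *size* is the total number of scalar quantities. Its output is $h(\theta)=f(\theta)-f(0)$, where $f$ is the last quantity.

This covers $\tanh$, matrix exponentials, inverses $(sI-U)^{-1}$ and the function $-\log\det(I-U/s)$. In particular, the aridity constraint of [3] is a positive program of polynomial size.

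**Theorem 3 (Size or flatness).** *There is an absolute constant $\alpha>0$ such that every positive program of size at most $2^{\alpha d}$ that is exact for arid graphs has order at least $2^{\alpha d}$ at some non-arid graph without directed cycles.*

One aim of [1] was to keep long cycles visible to the constraint. Theorem 3 shows that, for aridity, every small positive program is exponentially flatter on some violation than $h^s_{\rm ldet}$ is on any cycle.

## 4 Why aridity is hard

A directed cycle needs one successor at each node. A c-tree can require several successors at once, as the following construction shows.

A *port system* consists of a finite set $V$ and a start element $o\notin V$. Each element of $V\cup\{o\}$ owns a finite, possibly empty, set of *ports*. An *arc* goes from a port to an element of $V$ other than the port's owner. A set $Z$ of arcs is *live* if there is a set $T\subseteq V$ such that every port owned by a member of $T\cup\{o\}$ has an arc of $Z$ into $T$.

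Define a mixed graph $\Gamma(Z)$ whose nodes are the ports, the elements of $V$, the start $o$, and a new node $r$.

- For each $v\in V\cup\{o\}$, a bidirected path runs from $v$ through all its ports to $r$.
- The directed edges are the arcs of $Z$, the edges $v\to o$ for $v\in V$, and $o\to r$.

**Lemma 2.** *The graph $\Gamma(Z)$ has no directed cycle. It is arid if and only if $Z$ is not live.*

All our hard instances have this form, padded with isolated nodes.

### 4.1 Cover trees

Let $\mathcal A$ be the set of arid graphs on $[d]$, and let $\mathcal Y$ be a family of subsets of $\mathcal A$. A *cover tree for $G$ over $\mathcal Y$* is a rooted tree with labels in $\mathcal Y$ such that:

- the root has label $\mathcal A$;
- each internal node has at most four children, and the union of their labels contains its label;
- for each leaf, some edge of $G$ is missing from every graph in its label.

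**Proposition 2.** *There is an absolute constant $\alpha_0>0$ such that, whenever $|\mathcal Y|\le2^{\alpha_0d}$, some non-arid graph without directed cycles has no cover tree over $\mathcal Y$ of depth at most $\alpha_0d$.*

A communication protocol would pay $\log|\mathcal Y|$ bits at every level of the tree. Proposition 2 lets both $\log|\mathcal Y|$ and the depth be linear in $d$, which is why Theorem 1 is tight.

### 4.2 Low-rank decompositions

For Theorem 2 we replace covers by sums. Consider matrices whose rows are labeled by non-arid graphs $G$ and whose columns are labeled by arid graphs $H$. Labels may repeat.

**Lemma 3.** *Under the hypotheses of Theorem 2, every all-ones matrix of this kind can be written as $\sum_{e\in E}X_e$, where $X_e(G,H)=0$ unless $e\in G\setminus H$, and $\operatorname{rank}X_e\le N^{2\log_2\Delta+7}$.*

**Lemma 4.** *There is a nonzero matrix $\Lambda$ of this kind with the following property. For each $e\in E$, the submatrix $\Lambda_e$ with rows $G\ni e$ and columns $H\not\ni e$ satisfies $\operatorname{rank}\Lambda_e\le2^{-\Omega(d/\log^3d)}\operatorname{rank}\Lambda$.*

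## 5 Final Remarks

The M-matrix approach extends efficiently to ancestral and bow-free graphs, but not to the globally identifiable class between them. Our bounds are asymptotic. We did not optimize the constants, and they give no numerical guidance at practical values of $d$.

We do not know whether the exponent $\sqrt d/\log^{3/2}d$ in Theorem 2 can be raised to $d$. Removing the cone hypothesis altogether appears much harder. Unrestricted determinants simulate algebraic branching programs, so this would require a superpolynomial lower bound for that general model.

## References

[1] K. Bello, B. Aragam, P. Ravikumar. DAGMA: Learning DAGs via M-matrices and a log-determinant acyclicity characterization. *NeurIPS*, 2022.

[2] A. Berman, R. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[3] R. Bhattacharya, T. Nagarajan, D. Malinsky, I. Shpitser. Differentiable causal discovery under unmeasured confounding. *AISTATS*, 2021.

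[4] S. de Rezende, O. Meir, J. Nordström, T. Pitassi, R. Robere, M. Vinyals. Lifting with simple gadgets and applications to circuit and proof complexity. *FOCS*, 2020.

[5] M. Drton, R. Foygel, S. Sullivant. Global identifiability of linear structural equation models. *Ann. Statist.*, 2011.

[6] A. Gál. A characterization of span program size and improved lower bounds for monotone span programs. *Comput. Complexity*, 2001.

[7] M. Grigni, M. Sipser. Monotone complexity. In *Boolean Function Complexity*, 1992.

[8] M. Karchmer, A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM J. Discrete Math.*, 1990.

[9] A. Nazaret, J. Hong, E. Azizi, D. Blei. Stable differentiable causal discovery. *ICML*, 2024.

[10] W. Paul, R. Tarjan, J. Celoni. Space bounds for a game on graphs. *Math. Systems Theory*, 1977.

[11] T. Pitassi, R. Robere. Lifting Nullstellensatz to monotone span programs over any field. *STOC*, 2018.

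[12] R. Raz, P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica*, 1999.

[13] A. Razborov. Applications of matrix methods to the theory of lower bounds in computational complexity. *Combinatorica*, 1990.

[14] A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 1992.

[15] W. Ruzzo. Tree-size bounded alternation. *J. Comput. System Sci.*, 1980.

[16] W. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. System Sci.*, 1970.

[17] A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.

[18] I. Shpitser, R. Evans, T. Richardson. Acyclic linear SEMs obey the nested Markov property. *UAI*, 2018.

[19] D. Wei, T. Gao, Y. Yu. DAGs with No Fears: A closer look at continuous optimization for learning Bayesian networks. *NeurIPS*, 2020.

[20] R. Wu, Z. Chen, H. Xie, D. Lian, E. Chen. Support selection beyond smooth DAG exactness: Completion geometry, score margins, and selective certificates. arXiv:2608.08103, 2026.

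[21] X. Zheng, B. Aragam, P. Ravikumar, E. Xing. DAGs with NO TEARS: Continuous optimization for structure learning. *NeurIPS*, 2018.

---

# Supplementary Material

## A Detailed Proofs

### A.1 Proof of Theorem 1

The upper bound is Proposition 1. For the lower bound, note that the matrices $B_e$ are entrywise nonnegative. Let $D(G)$ be the digraph on $[N]$, with loops allowed, given by the positive entries of $\sum_{e\in G}B_e$. By Lemma 1, $G$ is arid if and only if $D(G)$ has no cycle. For $a,b\in[N]$, set
$$Y_{ab}=\{H\in\mathcal A:\ D(H)\text{ has no walk of positive length from }a\text{ to }b\}.$$
Then $Y_{aa}=\mathcal A$ and $Y_{ac}\subseteq Y_{ab}\cup Y_{bc}$.

Given a non-arid $G$, take a cycle of $D(G)$ and bisect it repeatedly. Each arc $(a,b)$ of the cycle is a positive entry of some $B_e$ with $e\in G$, and this edge $e$ is missing from every graph in $Y_{ab}$. We obtain a cover tree of depth at most $\lceil\log_2N\rceil$ over one fixed family of at most $N^2$ sets. Proposition 2 gives $N\ge2^{\Omega(d)}$. ∎

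### A.2 Proof of Theorem 2

Take $\Lambda$ from Lemma 4 and the matrices $X_e$ from Lemma 3. Then $\Lambda=\sum_eX_e\circ\Lambda$, and $X_e\circ\Lambda$ vanishes outside the positions of $\Lambda_e$. Rank is submultiplicative under entrywise products, so
$$\operatorname{rank}\Lambda\le|E|\,N^{2\log_2\Delta+7}\,2^{-\Omega(d/\log^3d)}\operatorname{rank}\Lambda.$$
Since $|E|\le2d^2$, the first claim follows. The other two follow by substituting $\Delta\le2N$ (Lemma 1) or $\Delta\le d^{O(1)}$. ∎

### A.3 Proof of Theorem 3

**Orders.** For each quantity $u$, write $\delta u=u-u(0)$. We show by induction that along $\varepsilon\mathbf 1_G$, for small $\varepsilon>0$, the increment $\delta u$ is either zero or positive of size $\Theta(\varepsilon^{2\omega_u(G)})$. In the first case we put $\omega_u(G)=\infty$.

The input $\theta_e^2$ has $\omega=1$ if $e\in G$, and $\omega=\infty$ otherwise. Constants have $\omega=\infty$. A sum takes the minimum, and applying $\varphi$ leaves $\omega$ unchanged. For a product,
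$$\delta(uv)=u(0)\,\delta v+v(0)\,\delta u+\delta u\,\delta v.$$
Thus $\omega_{uv}$ is the minimum of $\omega_u+\omega_v$, of $\omega_v$ if $u(0)>0$, and of $\omega_u$ if $v(0)>0$.

For a $k\times k$ matrix step, the increment of an entry is a convergent nonnegative sum over walks. Each step of a walk uses an entry of $U(0)$ or of $\delta U$, and at least one step uses $\delta U$. The order of the sum is the least order of a term. Keeping one $\delta U$ step and erasing all loops before and after it does not increase the order. Walks of length less than $2k$ therefore suffice. The orders are those of $\sum_{t<2k}c_tU^t$, which takes $O(k^4)$ sums and products.

So for a program of size $\sigma$, the function $\omega_f$ is computed by one $(\min,+)$ circuit with $O(\sigma^2)$ gates. Call a gate *true* on a graph if its value is finite. The output gate is false on every arid graph.

Let $G$ be non-arid, with $\omega_f(G)=L_0$. Unfold the circuit, keeping only a minimizing input at each minimum gate, and contract these unary steps. This gives a binary tree with $L_0$ leaves, labeled by gates, with the output gate at the root. On any graph, an internal node is true whenever both its children are. Each leaf is true whenever a certain edge of $G$ is present.

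**Balancing.** We use the standard decomposition of such trees (cf. [15]). A *piece* is a pair $(p,q)$, where $p$ is a node and $q$ is a descendant of $p$ or a symbol $\top$ that is always true. Its weight $L$ is the number of leaves under $p$ but not under $q$. Its label is
$$\{H\in\mathcal A:\ p\text{ is false and }q\text{ is true on }H\}.$$
Over all $G$ there are $O(\sigma^4)$ possible labels. Pieces of weight zero have empty labels and are dropped. A piece $(p,\top)$ of weight one is a valid leaf of a cover tree. The other pieces split as follows.

- For $(p,\top)$ with $L\ge2$, choose a descendant $t$ with between $L/3$ and $2L/3$ leaves. The piece is covered by $(p,t)$ and $(t,\top)$.
- For $(p,q)$ with $q\ne\top$, let $t$ be the last node on the path from $p$ to $q$ for which $(p,t)$ has weight at most $L/2$. Let $t'$ be its child on the path and $t''$ its other child. The piece is covered by $(p,t)$, $(t',q)$ and $(t'',\top)$. Split the last of these as in the first case, unless it has weight one.

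Each piece is thus covered by at most four pieces, each of which is a leaf or has weight at most $2L/3$. Hence $G$ has a cover tree of depth at most $\log_{3/2}L_0+2$. Proposition 2 now gives the theorem. ∎

### A.4 Proof of Proposition 1

In each case, $A(\theta)$ is the weighted adjacency matrix of a disjoint union of digraphs. An arc that represents an edge $e$ has weight $\theta_e^2$, and the weights of parallel arcs add.

**Ancestral graphs.** For each $i\in[d]$, take a copy of the directed part and add an arc $j\to i$ for each edge $i\leftrightarrow j$. A simple cycle enters $i$ at most once. It is therefore a directed cycle of the mixed graph, or a directed path closed by one bidirected edge.

**Bow-free graphs.** Take one copy of the directed part. For each ordered pair $(i,j)$, add a separate 2-cycle whose arcs represent $i\to j$ and $i\leftrightarrow j$.

**Arid graphs.** Take one copy of the directed part, and one ring for each pair $(U,r)$ with $r\in U\subseteq[d]$ and $|U|\ge2$. For each $v\in U\setminus\{r\}$, the ring contains two tests for a path from $v$ to $r$ inside $U$, one directed and one bidirected.

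A test consists of $d$ layers, each a copy of $U$. Consecutive layers are joined by arcs representing the relevant edges, and by an arc of weight one from $r$ to $r$. The source is $v$ in the first layer, and the sink is $r$ in the last. An arc of weight one joins each sink to the source of the next test, cyclically. The ring contains a cycle if and only if $U$ is a c-tree with root $r$. There are at most $d2^{d-1}$ rings, each with at most $2d^3$ nodes.

In all three cases, $A(\theta)$ is nilpotent exactly when $G(\theta)$ is in the class. In particular, $A_0$ is nilpotent. On the domain, $h=\sum_{t\ge1}\operatorname{Tr}(A(\theta)^t)/(ts^t)$. This is a power series in the $\theta_e^2$ with nonnegative coefficients and no constant term. Hence $h\ge0$, its zeros are as claimed, and $\langle\theta,\nabla h\rangle\ge2h$. So stationary points are zeros. Conversely, zeros are minima and are therefore stationary. ∎

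### A.5 Proof of Proposition 2

We construct a random non-arid graph and follow a branch of its cover tree. Along the branch, we maintain many different edges, each of which is the only edge missing from some graph in the current label. This is impossible at a leaf.

Put $m=\lfloor(d-2)/18\rfloor$ and
$$\beta=2^{-1200},\quad\eta=6\sqrt\beta,\quad\lambda=(1+\beta)^{1/16},\quad n=\lfloor\beta m\rfloor,\quad J=2\lfloor\beta n/2\rfloor,\quad M=\lfloor m/2\rfloor.$$
Use a port system with $|V|=m$. Each $v\in V$ owns the ports $(v,c)$ for $c\in\mathbb Z_{16}$. The start owns the ports $(o,i)$ for $i\in[4J]$. The associated mixed graphs have at most $d$ nodes.

#### Step 1: The test graphs

Let $i\in[4J]$, and let $y=(y_1,\dots,y_J)$ be a sequence of distinct elements of $V$. Give the port $(o,i)$ arcs to exactly $y_1,\dots,y_J$. Give each port $(y_j,\,j\bmod16)$ arcs to exactly $y_{j+1},\dots,y_J$. Call these $J+1$ ports *restricted*, and give every other port all possible arcs.

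This arc set is not live. A witness $T$ would contain some $y_j$, and the restricted port of the last such $y_j$ would have no arc into $T$. By Lemma 2 we get an arid graph $H_{i,y}$.

Next, choose a uniformly random $n$-element set $S\subset V$. For each port $\pi$ owned by a member of $S\cup\{o\}$, choose $x(\pi)$ independently and uniformly among the elements of $S$ other than the owner. The arcs $\pi\to x(\pi)$ form a live set, with witness $S$. They give a non-arid graph $G_x$.

An *address* of length $t\ge0$ is a sequence $\gamma=(i,c_1,\dots,c_t)\in[4J]\times\mathbb Z_{16}^t$. It determines
$$\pi_0=(o,i),\qquad v_l=x(\pi_{l-1}),\qquad\pi_l=(v_l,c_l)\qquad(1\le l\le t).$$
Write $P_\gamma=(\pi_0,\dots,\pi_t)$ and $\pi_\gamma=\pi_t$. A *trail* is any sequence $((o,i),(v_1,c_1),\dots,(v_t,c_t))$ with distinct $v_l\in S$. Call $\gamma$ *simple* if $P_\gamma$ is a trail.

#### Step 2: A potential

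A *template* of length $j\le J$ is $\tau=(i;\tau_1,\dots,\tau_j)$, where each $\tau_l$ is an element of $V$ or a star $*$, and the non-star entries are distinct. Let $V(\tau)$ be the set of non-star entries. We write $\tau*$ and $\tau a$ for the templates obtained by appending a star or an element $a$.

Let $u$ be a filling of the stars by distinct elements outside $V(\tau)$. Let $C\subset V$ be a set of size $M-j$, disjoint from $u$ and $V(\tau)$. Complete the filled template to a sequence $y$ by appending $J-j$ distinct, uniformly random elements of $C$. For $Y\subseteq\mathcal A$, let $p(u,C)$ be the probability that $H_{i,y}\in Y$. This number does not depend on $S$. For $S\supseteq V(\tau)$, define
$$\Psi_Y(\tau,S)=\mathbb E\,p(u,C)^2,$$
where $(u,C)$ is uniform subject to being disjoint from $S$. We omit $Y$ or $S$ when it is clear.

Suppose $j<J$, and let $b$ be uniform in $C$. Let $p_b$ be the same probability, conditioned on $y_{j+1}=b$. Then $\mathbb E_bp_b=p(u,C)$ and $\Psi(\tau*)=\mathbb E\,p_b^2$. Hence
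$$\Psi(\tau*)-\Psi(\tau)=\mathbb E\,(p_b-p(u,C))^2\ge0.\tag{1}$$

For $j<J$, call an $n$-set $S\supseteq V(\tau)$ *exceptional for $(Y,\tau)$* if all of the following hold:

(a) $\Psi(\tau,S)\ge\exp(-\beta n)$;

(b) $\Psi(\tau*,S)\le(1+\beta)\Psi(\tau,S)$;

(c) more than $\eta n$ elements $a\in S\setminus V(\tau)$ satisfy $\Psi(\tau a,S)<\Psi(\tau,S)/32$.

**Claim 1.** *For fixed $(Y,\tau)$, at most a fraction $\exp(-\beta n)$ of the $n$-sets containing $V(\tau)$ are exceptional.*

*Proof.* Suppose the exceptional sets form a fraction $\phi>\exp(-\beta n)$. Let $\mu$ be the uniform law on triples $(S,u,C)$ with $S\supseteq V(\tau)$ and $(u,C)$ disjoint from $S$. Define a probability law $\nu$ by
$$\frac{d\nu}{d\mu}=\frac{\mathbf 1[S\text{ is exceptional}]\;p(u,C)^2}{\phi\,\Psi(\tau,S)}\le\exp(2\beta n).$$
Put $S'=S\setminus V(\tau)$ and $R=V\setminus(V(\tau)\cup u\cup C)$. Then $S'\subseteq R$, $n':=|S'|\ge n/2$, and $|R|=m-M\ge m/2$.

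Draw $(S,u,C)$ from $\nu$, and draw $b$ uniformly from $C$. Finally draw $a$, either uniformly from $S'$ or uniformly from $R$. Call the resulting laws $\nu_1$ and $\nu_2$, respectively.

*The two laws of $(u,C,b,a)$ are close.* Under $\mu$, given $(u,C)$, the set $S'$ is a uniform $n'$-subset of $R$. List $S'$ in random order as $a_1,\dots,a_{n'}$. The density bound and the chain rule for relative entropy show that, under $\nu$, the Shannon entropy in nats satisfies
$$\mathsf H(a_1,\dots,a_{n'}\mid u,C)\ge n'\ln(|R|-n)-2\beta n.$$
By subadditivity, symmetry and $n/|R|\le2\beta$,
$$\mathsf H(a_1\mid u,C)\ge\ln(|R|-n)-4\beta\ge\ln|R|-8\beta.$$
By Pinsker's inequality, the laws of $(u,C,b,a)$ under $\nu_1$ and $\nu_2$ are within total variation distance $2\sqrt\beta$.

*The law $\nu_2$ is nearly invariant under a swap.* Put $\widetilde C=(C\setminus\{b\})\cup\{a\}$, and consider the involution $(u,C,b,a)\mapsto(u,\widetilde C,a,b)$. The marginal of $\nu$ has the form $\nu(u,C)=p(u,C)^2q(u,C)$. Here $q(u,C)$ is a sum of fixed nonnegative weights over the exceptional sets that avoid $u$ and $C$.

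When $\nu(u,C)>0$, let $f_b$ be the fraction of the completions counted by $p(u,C)$ that use $b$, and let $g_a=\nu(a\in S'\mid u,C)$. Discarding these completions, and the sets that contain $a$, gives
$$p(u,\widetilde C)\ge(1-f_b)\,p(u,C),\qquad q(u,\widetilde C)\ge(1-g_a)\,q(u,C).$$
Thus $\nu(u,\widetilde C)\ge(1-2f_b-g_a)\,\nu(u,C)$. Under $\nu_2$,
$$\mathbb Ef_b=\frac{J-j}{M-j}\le3\beta^2,\qquad\mathbb Eg_a=\frac{n'}{|R|}\le2\beta.$$
Since $\nu_2(u,C,b,a)=\nu(u,C)/(|C||R|)$, the swap changes this law by at most $\mathbb E(2f_b+g_a)\le3\beta$ in total variation.

*Conclusion.* Let $p_a$ be the probability that $H_{i,y}\in Y$ when $y_{j+1}=a$ and the later entries are drawn from $C\setminus\{b\}$. The swap turns $p_b$ into $p_a$.

If $p_b<p(u,C)/2$, then $p(u,C)^2\le4(p_b-p(u,C))^2$. By (1) and (b), this event has $\nu_2$-probability at most $4\beta$. Applying the swap gives $\nu_2[p_a<p(u,\widetilde C)/2]\le7\beta$. Markov's inequality for $f_b$ gives $\nu_2[p(u,\widetilde C)<p(u,C)/2]\le\beta$. Therefore
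$$\nu_1[p_a<p(u,C)/4]\le8\beta+2\sqrt\beta<\eta/2.\tag{2}$$

Now fix an exceptional $S$ and $a\in S'$. Under $\mu(\cdot\mid S)$, the pair $(u,C\setminus\{b\})$ has the law used to define $\Psi(\tau a,S)$. Hence
$$\Psi(\tau a,S)=\mathbb E_\mu[p_a^2\mid S]\ge\frac{\Psi(\tau,S)}{16}\;\nu_1[p_a\ge p(u,C)/4\mid S,a].$$
For each $a$ in (c), the last probability is less than $1/2$. Such elements form more than a fraction $\eta$ of $S'$. This contradicts (2). ∎

#### Step 3: Extending a trail

A template $(i;\tau_1,\dots,\tau_j)$ *realizes* the trail $P=((o,i),(v_1,c_1),\dots,(v_t,c_t))$ if its non-star entries are $v_1,\dots,v_t$ in this order, at positions congruent to $c_1,\dots,c_t$ modulo 16. Define
$$\operatorname{val}_Y(P)=\max\{\lambda^{-j}\Psi_Y(\tau,S):\ \tau\text{ realizes }P\text{ and has length }j\le J\},$$
with value zero if there is no such template. By the triangle inequality in $L^2$,
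$$Y\subseteq Y_1\cup\dots\cup Y_4\quad\Longrightarrow\quad\max_k\operatorname{val}_{Y_k}(P)\ge\operatorname{val}_Y(P)/16.\tag{3}$$
Let $\operatorname{Bad}_Y(P)$ be the set of $a\in S\setminus\{v_1,\dots,v_t\}$ such that $\operatorname{val}_Y(P,(a,c))<\operatorname{val}_Y(P)/64$ for some $c$. This set depends only on $S$, $Y$ and $P$.

**Claim 2.** *Except with probability $4J|\mathcal Y|(2/\mathrm e)^{\beta n}$, the following holds. For every $Y\in\mathcal Y$ and every simple address $\gamma$ with $\operatorname{val}_Y(P_\gamma)\ge\lambda^{16-J}$, we have $|\operatorname{Bad}_Y(P_\gamma)|\le16\eta n$.*

*Proof.* Fix $Y$, the index $i$, a length $j<J$, and a set of non-star positions. There are at most $4J|\mathcal Y|2^J$ choices, and each determines an address $\gamma$. Condition on $P_\gamma$ being a particular trail. This fixes a template $\tau$ that realizes it, and leaves $S$ uniform among the $n$-sets containing $V(\tau)$. Apply Claim 1 and a union bound, using $J\le\beta n$. Except with the stated probability, $S$ is not exceptional for any $Y\in\mathcal Y$ and any template of length less than $J$ that realizes the trail of a simple address.

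Assume this, and let $\tau$, of length $j$, attain $\operatorname{val}_Y(P_\gamma)\ge\lambda^{16-J}$. Since $\Psi\le1$, we have $j\le J-16$. Also $\Psi(\tau)\ge\lambda^{-J}\ge\exp(-\beta n)$. Let $\tau^{(k)}$ be $\tau$ followed by $k$ stars. By (1) and the maximality of $\tau$,
$$\Psi(\tau)\le\Psi(\tau^{(1)})\le\dots\le\Psi(\tau^{(16)})\le(1+\beta)\Psi(\tau).$$
So (a) and (b) hold for each of $\tau^{(0)},\dots,\tau^{(15)}$, and (c) must fail for each. Thus all but $16\eta n$ elements $a\in S\setminus V(\tau)$ satisfy $\Psi(\tau^{(k)}a)\ge\Psi(\tau)/32$ for all $0\le k\le15$. These templates realize the 16 extensions $(P_\gamma,(a,c))$. Each extension therefore has value at least $\lambda^{-j-16}\Psi(\tau)/32\ge\operatorname{val}_Y(P_\gamma)/64$. ∎

#### Step 4: Extending many trails

A *forest* is a prefix-closed set $\mathcal F$ of addresses. It is *embedded* if all its addresses are simple and the ports $\pi_\gamma$, $\gamma\in\mathcal F$, are distinct.

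**Claim 3.** *Except with probability $|\mathcal Y|2^{-J}$, the following holds. Let $Y\in\mathcal Y$, and let $\mathcal F$ be an embedded forest of size at most $16J$. Let $\mathcal L$ consist of $J$ maximal addresses of $\mathcal F$, each with $|\operatorname{Bad}_Y(P_\gamma)|\le16\eta n$. Then there are $J/2$ addresses $\gamma\in\mathcal L$ whose elements $x(\pi_\gamma)$ are distinct, own no port $\pi_\delta$ with $\delta\in\mathcal F$, and satisfy $x(\pi_\gamma)\notin\operatorname{Bad}_Y(P_\gamma)$.*

*Proof.* A pair $(\mathcal F,\mathcal L)$ can be encoded by $4J$ bits for the roots and 17 bits per address, recording its children and its membership in $\mathcal L$. So there are at most $2^{276J}$ pairs.

Fix $S$, $Y$ and one such pair. Reveal $x(\pi_\delta)$ for the non-maximal $\delta\in\mathcal F$, in order of length. This determines every $P_\gamma$ with $\gamma\in\mathcal F$, and hence whether the hypotheses hold. If they hold, then $x$ is still unrevealed at the $J$ distinct ports $\pi_\gamma$ with $\gamma\in\mathcal L$.

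Reveal these values one at a time. A value fails if it lies in $\operatorname{Bad}_Y(P_\gamma)$, owns a port of the forest, or repeats an earlier one of these values. Each failure has conditional probability at most
$$\frac{16\eta n+17J}{n-1}\le2^{-556}.$$
The probability of more than $J/2$ failures is at most $2^J\cdot2^{-278J}$. A union bound proves the claim. ∎

#### Step 5: Descending the cover tree

Both $n$ and $J$ are $\Theta(d)$. Choose $\alpha_0$ so small that the two failure probabilities sum to less than one, and so that $D=\lfloor\alpha_0d\rfloor$ satisfies $D\le8J$ and $2^{-10D}\ge\lambda^{16-J}$. Fix $(S,x)$ satisfying the conclusions of Claims 2 and 3. Suppose that $G_x$ has a cover tree of depth at most $D$.

We follow a branch with labels $Y_0,Y_1,\dots$. At depth $t$ we keep a set $\mathcal L_t$ of $4J$ addresses of length $t$ such that:

- the prefix closure $\mathcal F_t$ of $\mathcal L_t$ is embedded and has size at most $16J$;
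- $\operatorname{val}_{Y_t}(P_\gamma)\ge2^{-10t}$ for all $\gamma\in\mathcal L_t$.

At the root, take all addresses of length zero. Their values equal one because $Y_0=\mathcal A$.

Suppose the current node is internal, so $t<D$. By (3) and the pigeonhole principle, some child label $Y_{t+1}$ gives value at least $2^{-10t-4}\ge\lambda^{16-J}$ to $J$ of the addresses. Claims 2 and 3 apply and select $J/2$ of these. Extend each selected address in all 16 ways. This gives $8J$ addresses, each of value at least $2^{-10(t+1)}$, and their prefix closure is embedded.

Sort these addresses lexicographically and cut the list in half. Their proper prefixes lie in $\mathcal F_t$. A prefix shared by the two halves is a prefix of the last address of the first half, so at most $t+1$ prefixes are shared. One half therefore has at most $(16J+t+1)/2\le12J$ proper prefixes. Taking it as $\mathcal L_{t+1}$ restores both conditions.

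Eventually we reach a leaf. Let $e\in G_x$ be missing from every graph in its label $Y_t$, and let $\gamma\in\mathcal L_t$. Since $\operatorname{val}_{Y_t}(P_\gamma)>0$, some $H_{i,y}\in Y_t$ completes a template realizing $P_\gamma$, with all other entries of $y$ outside $S$. Its restricted ports with owners in $S\cup\{o\}$ are exactly $\pi_0,\dots,\pi_t$.

For $l<t$, the arc $\pi_l\to x(\pi_l)=v_{l+1}$ is present in $H_{i,y}$, because $v_1,\dots,v_t$ occur in $y$ in this order. So the only edge of $G_x$ that can be missing from $H_{i,y}$ is the arc leaving $\pi_\gamma$. Hence $e$ leaves $\pi_\gamma$ for every $\gamma\in\mathcal L_t$. These ports are distinct, which is a contradiction. ∎

### A.6 Proof of Lemma 1

The Neumann series shows that $(sI-A_0)^{-1}$ preserves $K$, and hence so does each $B_e$. Put $B_G=\sum_{e\in G}B_e$. For small $\varepsilon$,
$$h(\varepsilon\mathbf 1_G)=-\log\det(I-\varepsilon^2B_G)=\sum_{\ell\ge1}\frac{\varepsilon^{2\ell}}{\ell}\operatorname{Tr}B_G^\ell.$$
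By Newton's identities, the traces with $\ell\le N$ all vanish if and only if $B_G$ is nilpotent, and in that case the whole series vanishes.

If $G\notin\mathcal G$, exactness therefore gives a first nonzero trace, with $\ell\le N$. Expanding $B_G^\ell$ proves (ii).

If $H\in\mathcal G$, exactness gives $B_H^N=0$. For $v\in K$, expanding $B_H^Nv$ writes zero as a sum of vectors in $K$. Since $K$ is pointed, each of them is zero. Since $K$ spans $\mathbb R^N$, (i) follows. ∎

### A.7 Proof of Lemma 2

Directed edges respect the order: ports, $V$, $o$, $r$. So there is no directed cycle.

The bidirected edges form a tree made of paths that meet at $r$. A c-tree avoiding $r$ would lie within one such path. This is impossible, because no directed edge joins two of its nodes other than $r$. Thus every c-tree $U$ contains $r$, and $r$ is its root since $r$ has no outgoing edge.

The only parent of $r$ is $o$, so $o\in U$. Bidirected connectivity forces $U$ to contain all ports of the elements it contains. Each of these ports needs an arc into $U\cap V$. Hence $U\cap V$ witnesses that $Z$ is live.

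Conversely, if $T$ is a witness, then $T\cup\{o\}$, the ports of these elements, and $r$ form a c-tree. ∎

### A.8 Proof of Lemma 3

For each non-arid $G$, Lemma 1(ii) gives a length $\ell\le\min(N,\Delta/2)$ and edges $e_1,\dots,e_\ell\in G$ with $\operatorname{Tr}(B_{e_\ell}\cdots B_{e_1})\ne0$. Write $W_{a,c}=B_{e_c}\cdots B_{e_{a+1}}$ for $0\le a<c\le\ell$. These matrices depend only on $G$.

For each arid $H$, consider the span of the images of all $j$-fold products from $\{B_e:e\in H\}$. By Lemma 1(i), these spans decrease to zero as $j$ grows. A basis $b_1,\dots,b_N$ adapted to this chain satisfies $B_eb_i\in\operatorname{span}(b_1,\dots,b_{i-1})$ for all $e\in H$.

Fix $i\in[N]$. In this basis, let $Q_0$ be the coordinate projection onto $b_i$. For $t\ge1$, let $Q_t$ be the coordinate projection onto $\operatorname{span}(b_1,\dots,b_{i-1})$. These matrices depend only on $H$ and $i$. Put
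$$F_{a,c}=(I-Q_c)\,W_{a,c}\,Q_a.$$
Three facts follow.

- Since $Q_0(I-Q_\ell)=Q_0$, the trace of $F_{0,\ell}$ is the $i$-th diagonal entry of $W_{0,\ell}$ in this basis. Summing over $i$ gives $\operatorname{Tr}W_{0,\ell}$.
- If $e_t\in H$, then $F_{t-1,t}=0$.
- For $a<b<c$, inserting $I=Q_b+(I-Q_b)$ gives
$$F_{a,c}=F_{b,c}\,W_{a,b}\,Q_a+(I-Q_c)\,W_{b,c}\,F_{a,b}.$$

Apply the last identity recursively at midpoints. It writes $F_{0,\ell}$ as a sum of $\ell$ products, where the $t$-th product contains the factor $F_{t-1,t}$. That factor contains two matrices depending on $H$, and each level of the recursion adds one more. So each product has at most $k=\lceil\log_2\ell\rceil+2\le\log_2\Delta+2$ such matrices, and its other factors depend only on $G$.

Let $T_{\ell,t,i}(G,H)$ be the trace of the $t$-th product divided by $\operatorname{Tr}W_{0,\ell}$. Set it to zero on rows whose chosen length is not $\ell$. For each row, it is a linear function of the tensor product of the $H$-dependent matrices. Hence $\operatorname{rank}T_{\ell,t,i}\le N^{2k}$.

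There are at most $N^3$ matrices $T_{\ell,t,i}$, and they sum to the all-ones matrix. Define $X_e$ by keeping, in each $T_{\ell,t,i}$, only the rows with $e_t=e$, and then summing. This matrix vanishes unless $e\in G\setminus H$, and its rank is at most $N^{2\log_2\Delta+7}$. ∎

### A.9 Proof of Lemma 4

We adapt the pebbling argument of [4] and the pattern matrices of [11, 17]. In the pebble game on a DAG, a pebble may be placed on a node whose parents all carry pebbles, and may be removed at any time. We use the following theorem of Paul, Tarjan and Celoni [10]. For every large $n$, there is a DAG on $[n]$ with in-degree at most two, containing a node $t$ that cannot be pebbled using at most $\kappa$ pebbles at a time, where $\kappa=\Omega(n/\log n)$. Write $\mathrm{pa}(v)$ for the parents of $v$ in this DAG.

**A polynomial.** For $z\in\{0,1\}^n$, put $z_U=\prod_{u\in U}z_u$. Define
$$f_v=(1-z_v)\,z_{\mathrm{pa}(v)}\quad(v\in[n]),\qquad f_*=z_t.$$
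Call $U$ *reachable* if it can be obtained from $\emptyset$ by repeatedly adding or removing a node whose parents are all present, never exceeding size $\kappa$. No reachable set contains $t$. Define a linear functional $L$ on functions of $z$ by $L(z_U)=\mathbf 1[U\text{ is reachable}]$.

Then $L(1)=1$ and $L(f_*z_U)=0$. If $|U|\le\kappa-3$, the sets $U\cup\mathrm{pa}(v)$ and $U\cup\mathrm{pa}(v)\cup\{v\}$ are equal or differ by one allowed move. So $L(f_vz_U)=0$ as well.

Write $L(g)=\sum_z(-1)^{|z|}p(z)g(z)$ for a suitable function $p$, and let $\chi_U(z)=(-1)^{\sum_{u\in U}z_u}$. The Fourier coefficient of $pg$ at $U$ equals $2^{-n}L(g\chi_{[n]\setminus U})$. Thus $p$ has a nonzero coefficient at $[n]$, while $pf_*$ and all the $pf_v$ have degree at most $n-\kappa+2$.

**The graphs.** Let $k=\lceil6n/(\kappa-2)\rceil=O(\log n)$. We use a port system in which the start owns one port and $V$ has two kinds of elements.

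- A *copy* $(v,i)$, with $v\in[n]$ and $i\in[k]$, owns one port.
- A *premise* $[v,\iota]$, with $\iota\in[k]^{\mathrm{pa}(v)}$, owns one port for each $u\in\mathrm{pa}(v)$. In every arc set below, this port has exactly one arc, which goes to $(u,\iota_u)$.

The associated mixed graphs have $O(nk^2)$ nodes, so we can take $n=\Theta(d/\log^2d)$. Then $\kappa=\Omega(d/\log^3d)$.

For $x\in[k]^n$, give the start port an arc to $(t,x_t)$. Give the port of each $(v,x_v)$ an arc to $[v,x|_{\mathrm{pa}(v)}]$. This arc set is live, so it gives a non-arid graph $G_x$.

For $y\in\{0,1\}^{n\times k}$, give the start port an arc to each $(t,i)$ with $y_{t,i}=0$. Give the port of $(v,i)$ an arc to each $[v,\iota]$, unless $y_{v,i}=0$ and $y_{u,\iota_u}=1$ for all $u\in\mathrm{pa}(v)$. A witness of liveness would contain a copy of $t$ with $y$-value zero. With every such copy of a node, it would also contain such a copy of one of its parents. This is impossible in a finite DAG, so we obtain an arid graph $H_y$.

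**The ranks.** Put $z(x,y)=(y_{v,x_v})_{v\in[n]}$ and $\Lambda(x,y)=p(z(x,y))$. As a function of $y$, row $x$ has a nonzero Fourier coefficient at $\{(v,x_v):v\in[n]\}$, and no other row does. Hence $\operatorname{rank}\Lambda=k^n$.

An edge $e\in G_x\setminus H_y$ leaves either the start port or the port of a copy of some node $v$. It forces $f_*(z(x,y))=1$ or $f_v(z(x,y))=1$, respectively. So $\Lambda_e$ is a submatrix of $\big((pf)(z(x,y))\big)_{x,y}$ for one such function $f$, determined by $e$. The rows of this larger matrix are spanned by the characters that involve at most $n-\kappa+2$ nodes and one copy of each. Therefore
$$\operatorname{rank}\Lambda_e\le\sum_{j\ge\kappa-2}\binom njk^{n-j}\le k^n\sum_{j\ge\kappa-2}\Big(\frac{\mathrm en}{jk}\Big)^j\le2^{3-\kappa}k^n.\qquad∎$$
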